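# Fixed-order balancing with O(1) pointers stops at two constraints

Claude

*Autonomous unpublished manuscript*

## – and other oblivious Steinitz lemmas

**Abstract**

Pisinger's $O(nr)$ algorithm for the Subset-sum Problem rests on an oblivious form of the one-dimensional Steinitz lemma. The items are placed in two queues before the solution is known, and every solution can then be built in queue order while the weight stays within $r$ of the capacity. We ask what remains of this for a fixed number $d$ of constraints. Thus $n$ vectors of norm at most $r$ are to be arranged once, such that every zero-sum subset can be taken out with small partial sums.

We prove that in the worst case $\Theta(n^{1-1/d})$ queues are necessary and sufficient for partial sums $O(r)$. If the lists may be read from both ends, two lists suffice for $d=2$, while the number is $\Theta(n^{1-1/(d-1)})$ for $d\ge3$. Finally we allow pointers to be restarted, so that the processed items need only form $k$ intervals of one fixed order. For $d\ge3$, any constant $k$ still forces partial sums $\Omega(nr)$ on some instances with bounded integer coefficients. Partial sums $O(r\log n)$ require $\Omega(\log n/\log\log n)$ intervals and are attained with $O(\log n)$ intervals. The results are structural, and no faster algorithm is claimed.

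**Keywords:** Subset-sum Problem, Balancing, Steinitz Lemma.

## 1 Introduction

We consider 0-1 programs with $d$ equality constraints

$$\sum_{j=1}^n w_jx_j=c,\qquad x_j\in\{0,1\},\quad j=1,\dots,n, \tag{1}$$

where $w_j\in\mathbb Z^d$ and $\|w_j\|\le r$. Throughout, $\|\cdot\|$ is the maximum norm, $d$ is fixed, and asymptotic constants may depend on $d$.

For $d=1$, Pisinger [12] builds a solution from the break solution by inserting an item when the weight is at most $c$ and removing one otherwise. The technique has two properties. First, the weight stays within $r$ of $c$. Second, whatever the solution is, insertions are made in increasing and removals in decreasing order of index. Two pointers thus record which items have been processed, and this prevents a dynamic program from using an item twice.

The first property holds in every dimension. By the lemma of Steinitz [17], in the form due to Grinberg and Sevastyanov [6], vectors of norm at most $r$ with sum zero can be ordered with all partial sums of norm at most $dr$. For the Euclidean norm, $O(\sqrt d\,r)$ was recently obtained [11]. The order depends on the set being summed, however. Eisenbrand and Weismantel [5] therefore use it directly only for variables without upper bounds, and otherwise through proximity. The lemma has colorful and matrix versions [10, 1] and an online version [16], and Bárány and Doerr [2] split a sequence into subsequences with similar partial sums. Each of these treats one given family of vectors rather than all of its zero-sum subsets at once.

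To our knowledge, it has not been asked whether the second property extends to $d\ge2$. We answer this for three kinds of pointers: those reading a list from one end (queues), those reading it from both ends (deques), and those which may be started anywhere at any time (intervals). Table I gives the results. For queues and deques we determine the whole trade-off between the number of lists and the size of the partial sums.

Table I: Worst-case number of lists or intervals needed for partial sums $O(r)$. The entry marked with an asterisk is for partial sums $O(r\log n)$.

| | $d=1$ [12] | $d=2$ | $d\ge3$ |
|---|---|---|---|
| queues | $\le 2$ | $\Theta(\sqrt n)$ | $\Theta(n^{1-1/d})$ |
| deques | $1$ | $\le2$ | $\Theta(n^{1-1/(d-1)})$ |
| intervals | $1$ | $\le2$ | between $\Omega(\log n/\log\log n)$ and $O(\log n)$ * |

The lower bounds concern one arrangement which serves all solutions. This is required if the arrangement is independent of the profits, since every solution is the unique optimum for some profit vector. The bounds do not apply to methods which preserve only some solution, and in particular do not conflict with the almost linear Subset-sum algorithms of Jin and Mao [8] and of Chen, Mao and Zhang [4].

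Section 2 gives the definitions, and Section 3 treats two constraints. Sections 4 and 5 prove matching upper and lower bounds for queues and deques, and Section 6 deals with intervals.

## 2 Balanced runs

If the linear relaxation of (1) is feasible, rounding one of its vertices gives a *break solution* $x'$ whose weight is within $dr$ of $c$. Put $v_j=w_j$ if $x'_j=0$ and $v_j=-w_j$ otherwise. Add at most $d$ dummy vectors of norm at most $r$ with sum $\sum_j w_jx'_j-c$. For any solution of (1), the dummies and the vectors of the changed variables have sum zero. The dummies affect partial sums by at most $dr$, so we may work in the following setting.

**Definition 1** The *items* are nonzero vectors $v_1,\dots,v_n\in\mathbb R^d$ of norm at most $r$, and $v(S)=\sum_{j\in S}v_j$. A *solution* is a set $X$ with $v(X)=0$. A *run* of $X$ is an ordering of $X$, and its *deviation* is the largest value of $\|v(S)\|$ over its prefixes $S$.

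**Definition 2** An *arrangement* is one of the following.

- *$k$ queues:* The items are distributed into $k$ lists. A run is admissible if it takes the items of each list in list order.
- *$k$ deques:* The items are distributed into $k$ lists. A run is admissible if each item taken is the first or the last remaining item of $X$ in its list.
- *$k$ intervals:* The items form one list. A run is admissible if each prefix is the intersection of $X$ with a union of at most $k$ intervals of the list.

Let $Q_{d,1}(n,k)$, $Q_{d,2}(n,k)$ and $I_d(n,k)$, respectively, be the infimum of all $W$ with this property: any family of at most $n$ items has an arrangement in which every solution has an admissible run of deviation at most $Wr$.

For $n\ge2$ we have

$$1\le I_d(n,k)\le Q_{d,2}(n,k)\le Q_{d,1}(n,k)\le n. \tag{2}$$

Two opposite items of norm $r$ give the first inequality. For the second, concatenate the deques and reverse the run, which preserves the deviation since $v(X)=0$.

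Our runs will be obtained from continuous ones. We write $v^{(i)}$ for coordinate $i$ of $v$.

**Definition 3** A *schedule* for a finite set $X$ is a continuous, piecewise linear, coordinatewise nondecreasing map $y:[0,1]\to[0,1]^X$ with $y(0)=\mathbf 0$ and $y(1)=\mathbf 1$. Index $j$ is *open* at time $\tau$ if $0<y_j(\tau)<1$. The schedule is *balanced* if $\sum_j y_j(\tau)v_j=0$ for all $\tau$.

**Proposition 1** Suppose that at all times a schedule has at most $h$ open items and satisfies $\|\sum_j y_jv_j\|\le\eta$. Order the items by the first time at which $y_j=1/2$. Then every prefix of this run agrees with some $y(\tau)$ outside the open items, and the deviation is at most $\eta+hr/2$.

**Proof** Let $\tau$ be the time of the last item of a prefix $S$. Then $y_j(\tau)\ge1/2$ on $S$ and $y_j(\tau)\le1/2$ outside $S$. The incidence vector of $S$ thus differs from $y(\tau)$ only at open items, and there by at most $1/2$. □

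## 3 Balancing two constraints

A *sign tree* is a complete binary tree of depth $d$, in which each node at depth $\ell=0,\dots,d-1$ carries a test

$$v^{(\ell+1)}\ge\beta_1v^{(1)}+\dots+\beta_\ell v^{(\ell)} \tag{3}$$

with its own real coefficients. Its leaves divide the vectors into $2^d$ classes.

The induction below is that of the classical proof of the Steinitz lemma (see Rosenthal [15]), and Morris and Sinclair [9] use a similar one. We add the observation that it leaves the order within each class free.

**Proposition 2** For every finite family $X$ of vectors in $\mathbb R^d$ with sum zero there is a sign tree with the following property. However the classes are ordered, some balanced schedule completes the vectors of each class one at a time in that order.

**Proof** For $d=0$ there is one class, and we complete its vectors one by one. For $d\ge1$, split $X$ into $X^+$ and $X^-$ by the test $v^{(1)}\ge0$, and let $\sigma=v(X^+)=-v(X^-)$. If $\sigma^{(1)}>0$, put $\mu=(\sigma^{(2)},\dots,\sigma^{(d)})/\sigma^{(1)}$. Otherwise $X^-$ is empty and $\sigma=0$, and we put $\mu=0$. In both cases the linear map

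$$\pi(v)=(v^{(2)},\dots,v^{(d)})-v^{(1)}\mu$$

sends each of $X^+$ and $X^-$ to a family with sum zero in $\mathbb R^{d-1}$. Induction gives two subtrees, whose tests have the form (3) when written in terms of $v$. For any orders of the classes it also gives schedules $y^+$ and $y^-$, balanced under $\pi$.

The functions $\alpha^\pm(\tau)=|\sum_j y^\pm_j(\tau)v_j^{(1)}|$ are piecewise linear and nondecreasing from $0$ to $\sigma^{(1)}$. Run the two schedules on separate clocks. If one function is on a constant piece, advance only its clock. Otherwise advance both, at speeds inversely proportional to the slopes. After finitely many steps both schedules end, and $\alpha^+=\alpha^-$ throughout. The combined sum always has first coordinate zero and image zero under $\pi$, so it is zero. □

**Corollary 1** Two deques suffice in the plane: $I_2(n,2)\le Q_{2,2}(n,2)\le2$.

**Proof** Put the items with $v^{(1)}\ge0$ in one list and the others in a second list. Sort both by the slope $v^{(2)}/v^{(1)}$, which for $v^{(1)}=0$ is $\pm\infty$ according to the sign of $v^{(2)}$. The sign tree of any solution cuts each list into an initial and a final segment. Order each segment from its outer end inwards. The schedule of Proposition 2 has at most four open items, so Proposition 1 gives an admissible run of deviation at most $2r$. □

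The solution thus decides only where the two pointers of each list meet. In higher dimensions the same argument applies if several arrangements may be tried.

**Corollary 2** Any $n$ items have $O(n^{(d-2)2^d+2})$ arrangements in $2^d$ queues, such that every solution has an admissible run of deviation at most $2^{d-1}r$ in at least one of them.

**Proof** The set of items passing (3) is determined by the face containing $\beta$ in an arrangement of at most $n$ hyperplanes in $\mathbb R^\ell$. There are $O(n^\ell)$ faces, and $\sum_{\ell<d}\ell2^\ell=(d-2)2^d+2$. For each resulting partition, order the classes by index and apply Propositions 2 and 1. □

For $d=1$ this is Pisinger's statement, with one arrangement, two queues and deviation $r$.

## 4 Queues and deques

We will fill each list with items whose partial sums can be kept close to a line segment. The errors of different lists would add up if many lists were partly processed at the same time. The following preemptive Steinitz lemma prevents this. Its use of a vertex follows [6], but the fractional vectors constructed there need not be monotone.

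**Proposition 3** Any vectors $\sigma_1,\dots,\sigma_k\in\mathbb R^d$ with sum zero have a balanced schedule with at most $h_d=d^2+d+1$ open indices at any time.

**Proof** For $d=0$, complete the indices one by one. For $d\ge1$ we work in phases. Each phase starts at a point $y$ with $\sum_i y_i\sigma_i=0$ and at most $d$ open indices. Let $P$ be the set of open indices or, if there is none, a single unstarted index. Let $U$ be the other unstarted indices, and put

$$u=\sum_{i\in P}(1-y_i)\sigma_i=-\sum_{i\in U}\sigma_i .$$

If $u=0$, complete the indices of $P$ proportionally, which ends the phase. Otherwise let $\lambda$ be an optimal vertex of

$$\min\Big\{\sum_{i\in U}\lambda_i:\ \sum_{i\in U}\lambda_i\sigma_i=-u,\ \ \lambda\in[0,1]^U\Big\}. \tag{4}$$

The point $\mathbf 1$ is feasible, and $\lambda$ has at most $d$ fractional entries. The vectors $\lambda_i\sigma_i$ have sum zero in $\mathbb R^d/\mathbb Ru$. By induction they have a schedule $z$ with at most $h_{d-1}$ open indices and

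$$\sum_{i\in U}z_i(\tau)\lambda_i\sigma_i=-\alpha(\tau)u,\qquad \alpha(0)=0,\quad\alpha(1)=1 .$$

We claim that $\alpha$ is nondecreasing. Suppose that $\tau<\tau'$ and $\beta=\alpha(\tau)-\alpha(\tau')>0$. The numbers $\delta_i=(z_i(\tau')-z_i(\tau))\lambda_i\in[0,\lambda_i]$ satisfy $\sum_i\delta_i\sigma_i=\beta u$. Then $(\lambda-\delta)/(1+\beta)$ is feasible in (4), and it has a smaller value since $\lambda\ne0$. This is a contradiction.

During the phase, give $i\in U$ the value $z_i(\tau)\lambda_i$ and $i\in P$ the value $y_i+\alpha(\tau)(1-y_i)$. The values are nondecreasing and the weighted sum stays zero. An open index belongs to $P$, is open in $z$, or has fractional $\lambda_i$. Hence at most $h_{d-1}+2d=h_d$ are open. At the end, $P$ is completed and at most $d$ indices are open, so at most $k$ phases are needed. □

**Proposition 4** For $e\in\{1,2\}$ and $d>e$,

$$Q_{d,e}(n,k)=O\big(1+n/k^{1+1/(d-e)}\big).$$

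**Proof** By (2) we may assume $k\ge4d$. Put $q=\lfloor(k/4d)^{1/(d-e)}\rfloor$, $N=\lceil2n/k\rceil$ and $a_j=\|v_j\|$.

*Arrangement:* The directions $v_j/a_j$ lie on the $2d$ facets of the cube $[-1,1]^d$. On each facet one coordinate is constant. If $e=2$, declare one further coordinate *free*. Cut the range of each of the other $d-e$ coordinates into $q$ equal parts. This gives at most $k/2$ cells, and we assign each item to one cell containing its direction.

Distribute the items of each cell into lists of $N$ items, except for at most one shorter list. At most $k/2+n/N\le k$ lists are used. If $e=2$, sort each list by the free coordinate of the direction.

*One list:* Fix a solution, and consider its items in one list, assuming there are some. Let $\sigma$ be their sum, $A$ the sum of their norms, and $u_j=v_j-a_j\sigma/A$. Then $\sum u_j=0$, and $\sigma/A$ lies in the cell. Hence $u_j$ is zero in the constant coordinate, and has absolute value at most $2r/q$ in the cut coordinates and at most $2r$ in the free one.

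If $e=1$, take the items in list order. If $e=2$, the items for which $u_j$ has a negative free coordinate come first in the list. We apply Pisinger's rule to this coordinate: take the first remaining item if the running sum is positive, and the last one otherwise. Since the total is zero, the running sum stays in $[-2r,2r]$. In both cases all partial sums of the $u_j$ have norm at most $2rN/q+2r$.

Number the items in the order taken, and put $\theta_\ell=(a_1+\dots+a_\ell)/A$, with $\theta_0=0$ and $\theta_\ell=1$ beyond the last item. As $\|\sigma\|=A$,

$$\Big\|\sum_{j\le\ell}v_j-\theta\sigma\Big\|\le 2rN/q+3r\qquad\text{for }\theta_\ell\le\theta\le\theta_{\ell+1}. \tag{5}$$

*Merging:* Apply Proposition 3 to the sums $\sigma_i$ of the lists. Take item $\ell$ of list $i$ at the first time when $y_i=\theta_\ell$, breaking ties between lists arbitrarily. This run is admissible.

Consider a prefix ending at time $\tau$. Its part in list $i$ differs from $y_i(\tau)\sigma_i$ by at most the bound in (5). The difference is zero unless $i$ is open at $\tau$ or is completed exactly at $\tau$. All such lists are open just before $\tau$, so there are at most $h_d$ of them. Since $\sum_i y_i(\tau)\sigma_i=0$, the deviation is at most $h_d(2N/q+3)r$. □

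## 5 Matching lower bounds

All our lower bounds use one family of instances. Put $D=d-1$. Given positive integers $q,\Lambda,M,M'$, let $\rho=q\Lambda$ and $r=3\rho$. The *sites* are the $q^D$ points with all coordinates in $\{\rho,\rho+\Lambda,\dots,\rho+(q-1)\Lambda\}$. The items are

- *insertions:* $M$ copies of $(r,g)$ for every site $g$;
- *removals:* $M'$ copies of $-(r,z)$ for every $z\in\{0,\dots,r\}^D$.

These items arise from (1) with nonnegative integer weights, when $x'$ selects the removals and $c$ is its weight.

A *gauge* is an affine function $\psi(g)=\langle h,g\rangle-\beta$ with $\|h\|_1\le1$ which vanishes somewhere in $[0,r]^D$. Thus $|\beta|\le r$, and $|\psi|\le r$ on this box. It defines the linear function

$$\Psi(v)=\langle h,(v^{(2)},\dots,v^{(d)})\rangle-\beta v^{(1)}/r,$$

for which

$$\Psi(r,g)=\psi(g),\qquad|\Psi(v)|\le2\|v\|. \tag{6}$$

We write $\Psi(S)$ for $\Psi(v(S))$. The removals lie on a finer grid than the insertions, so we can complete a solution with removals that contribute little to $\Psi$.

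**Proposition 5** Let $\psi$ be a gauge and $Y$ a set of $N\ge1$ insertions. Assume that $M'\ge N$, or that $D\ge2$ and $M'\ge N/\rho+1$. Then there is a set $Z$ of removals such that $Y\cup Z$ is a solution and

$$|\Psi(Z')|\le N+|\Psi(Y)|\qquad\text{for all }Z'\subseteq Z .$$

**Proof** Let $\bar g\in[\rho,2\rho]^D$ be the mean site of $Y$. In the first case put $u=0$. In the second, choose $u$ with $\|u\|=1$ and $\langle h,u\rangle=0$. The points

$$p_j=\bar g+\rho\,\frac{2j-N-1}{N}\,u,\qquad j=1,\dots,N,$$

lie in $[0,r]^D$, have the integral sum $N\bar g$, and satisfy $\psi(p_j)=\Psi(Y)/N$. Put

$$z_j=\lfloor p_1+\dots+p_j\rfloor-\lfloor p_1+\dots+p_{j-1}\rfloor,$$

rounding coordinatewise. These points also have sum $N\bar g$, and $\|z_j-p_j\|<1$. Hence $z_j\in\{0,\dots,r\}^D$ and $|\psi(z_j)|\le1+|\Psi(Y)|/N$.

Let $Z$ consist of the items $-(r,z_j)$. Enough copies exist in the first case. In the second, some coordinate of the $p_j$ moves in steps of $2\rho/N$, so no point occurs more than $N/\rho+1$ times. □

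We use the centerpoint theorem of Rado [13]: for any $H$ points in $\mathbb R^D$, counted with multiplicity, there is a point such that every closed halfspace containing it contains at least $H/(D+1)$ of them.

**Proposition 6** For $e\in\{1,2\}$, $d>e$ and $n\ge2$,

$$Q_{d,e}(n,k)=\Omega\big(1+n/k^{1+1/(d-e)}\big).$$

This holds already for integer items with $r=O(k^{1/(d-e)})$.

**Proof** Let $q$ be the least integer with $q^{d-e}\ge3(2^D+2D)k$, and put

$$\Lambda=40,\qquad M'=3M,\qquad T=Mq^{e-1},\qquad H=(2^D+2D)T .$$

In any arrangement, some list holds at least $Mq^D/k\ge3H$ insertions. Divide the first $3H$ of them into three consecutive blocks of $H$ items. Let $a$ and $a'$ be centerpoints of the sites in the first and third blocks.

*A separating gauge:* If $e=1$, define $\varphi_i(g)=g^{(i)}-a^{(i)}$ for $i=1,\dots,D$. If $e=2$, take a line through $a$ and $a'$. After renaming coordinates, it has a direction $u$ with $u^{(1)}=\|u\|=1$. Define

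$$\varphi_i(g)=g^{(i)}-a^{(i)}-u^{(i)}(g^{(1)}-a^{(1)}),\qquad i=2,\dots,D,$$

which vanish on this line.

At most $2^Dq^{e-1}$ sites satisfy $|\varphi_i|<\Lambda$ for all $i$. Indeed, each condition leaves at most two values of $g^{(i)}$, where for $e=2$ we first fix $g^{(1)}$. These sites carry at most $2^DT$ insertions, so at least $2DT$ items of the middle block lie elsewhere. Hence one of the functions $\varphi=\pm\varphi_i$ is at least $\Lambda$ on a set $B$ of $T$ items of the middle block.

Since $H/(D+1)\ge T$, the halfspace $\varphi\le0$ contains a set $A$ of $T$ items of the first block. If $e=2$, it also contains a set $C$ of $T$ items of the third block. The function $\psi=(\varphi-20)/2$ is a gauge, with $\psi\ge10$ on $B$ and $\psi\le-10$ on $A$ and $C$.

*The solution:* Choose inclusionwise minimal subsets $A'\subseteq A$, $B'\subseteq B$ and, if $e=2$, $C'\subseteq C$ with

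$$\Psi(A')\le-5T,\qquad\Psi(B')\ge5eT,\qquad\Psi(C')\le-5T .$$

Each passes its bound by at most $r$. Their union $Y$ therefore has $|\Psi(Y)|\le2r$ and $N=|Y|\le3T$. For $e=1$ we have $N\le M'$, and for $e=2$ we have $N/\rho+1\le3M/40+1\le M'$. Proposition 5 thus completes $Y$ to a solution.

In an admissible run, consider the prefix $S$ just before the first item of $B'$. It contains all of $A'$ or all of $C'$, and its insertions all have negative $\Psi$. Hence

$$\Psi(S)\le-5T+3T+2r,$$

and by (6) the deviation is at least $T-r$. Together with (2), this gives $Q_{d,e}(n,k)\ge T/(2r)$ whenever the instance has at most $n$ items.

*Size:* We have $r=120q$, and there are at most $\kappa Mq^D$ items, where $\kappa$ depends only on $d$. Take $M=\lfloor n/(\kappa q^D)\rfloor$. If $M\ge1$, then $T/r=\Omega(n/q^{d-e+1})$, which is the claimed bound. If $M=0$, then $n/q^{d-e+1}<\kappa$, and (2) suffices. □

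**Corollary 3** For $n\ge2$ and all $k\ge1$,

$$Q_{d,1}(n,k)=\Theta\big(1+n/k^{d/(d-1)}\big)\quad(d\ge2),$$

$$Q_{d,2}(n,k)=\Theta\big(1+n/k^{(d-1)/(d-2)}\big)\quad(d\ge3).$$

A second end is thus worth exactly one dimension.

## 6 Restarting the pointers

In the interval model a new interval may be started anywhere, and pointers are released when intervals meet. This permits recursive halving. For one sequence of signs, a similar recursion underlies the full-rank polynomial of Raz and Yehudayoff [14].

We use the theorem of Hobby and Rice [7]: given $m$ integrable functions on an interval, at most $m$ cuts divide it into pieces which can be put in two groups, such that each function has the same integral over both groups. It also applies to a finite union of intervals, by placing them end to end.

**Proposition 7** We have $I_d(n,k)\le k+n/2^p$ with $p=\lfloor(2k-2)/(d+1)\rfloor$. Any order of the items attains this bound.

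**Proof** Represent the items of a solution $X$, in list order, by consecutive unit segments of $[0,|X|]$. Let $f$ equal $v_j$ on the segment of $j$. With $d+1$ cuts, any finite union of intervals on which $f$ has integral zero can be split into two such sets of equal length. Do this recursively to depth $p$. Sweep the leaves of the recursion in order, each from left to right, and let $y_j$ be the swept fraction of segment $j$.

At any time, the swept set consists of part of the current leaf and some whole siblings of nodes on the path to that leaf. Its boundary points inside $(0,|X|)$ are therefore among the sweep point and the cuts made on this path. There are at most $p(d+1)+1\le2k-1$ of them, so at most $2k-1$ items are open. Only the current leaf contributes to $\sum y_jv_j$, which thus has norm at most $nr/2^p$. Proposition 1 gives the stated deviation.

A prefix of the run agrees with some $y(\tau)$ outside the open items. We can therefore choose a point in each segment which is swept exactly when the item belongs to the prefix. Membership in the prefix then changes at most $2k-1$ times along $X$, so the prefix consists of at most $k$ intervals. □

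For the lower bound we use that any ordering of a planar grid crosses some line many times, as in the lower bound for spanning paths of low crossing number (see Chazelle and Welzl [3]). This lets a solution reproduce any prescribed sequence of values of $\Psi$. We choose a sequence in which every large rise must pass a fall, and every unfinished fall occupies a pointer.

**Proposition 8** For $d\ge3$ and $n\ge2$ we have $I_d(n,k)\ge n/(2k)^{O(k)}$. This holds already for integer items with $r=(2k)^{O(k)}$.

**Proof** By padding with zero coordinates we may assume $d=3$. Put $b=8k+24$ and $L=2k$.

*The sequence:* Let $U_0$ be the sequence with the single term $1$. For $i=1,\dots,L$, let $U_i$ consist of $2b-1$ copies of $U_{i-1}$, with a term $-b^{i-1}/2$ between consecutive copies. These new terms are the *falls of level $i$*. By induction, $U_i$ has sum $b^i$ and all its prefix sums lie in $[0,b^i]$.

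Let $U$ be $U_L$ followed by the term $-b^L$, called a fall of level $L+1$. Then $U$ has sum zero and $m=2(2b-1)^L$ terms. We use the instance of Section 5 with

$$q=10m,\qquad\Lambda=2mb^L,\qquad M\ge r,\qquad M'=mM,$$

and write $E=mM$.

*Embedding:* Take any order of the items, and divide the insertions into $q^2/5=2qm$ consecutive chunks of $5M$ items. Consider the $2(q-1)$ axis-parallel lines midway between neighbouring rows or columns of sites.

Every chunk has at least $M$ items on each side of one of these lines. To see this, take a median site coordinate of the chunk on each axis. Suppose that on both axes fewer than $M$ items lie strictly below the median and fewer than $M$ strictly above it. Then more than $M$ items share one site, which is impossible. So a line next to one of the medians has the required property.

Hence some line serves $m$ chunks. Let $\psi$ be the signed distance to it. This is a gauge with $|\psi|\ge\Lambda/2$ at all sites. Assign the terms of $U$ to these chunks in order. Since $M\Lambda/2=b^LE$, a term $x$ can be represented by a set $S$ of at most $M$ items of its chunk, on all of which $\psi$ has the sign of $x$, with

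$$|x|E\le|\Psi(S)|\le|x|E+r .$$

As $E/2>r$, each of these sets has at least two items. We identify each term with its set.

The union $Y$ has $|Y|\le E$ and $|\Psi(Y)|\le mr\le E$. Complete it to a solution by Proposition 5, and suppose that this solution has an admissible run of deviation at most $E$. Any set of its removals has $|\Psi|\le2E$. By (6), every prefix $S$ therefore satisfies

$$|\Psi(S\cap Y)|\le4E . \tag{7}$$

*Rises contain falls:* Let $1\le i\le L$, and let $J$ be an interval of $Y$ which contains no whole fall of level $i$ or more. The sequence $U$ consists of copies of $U_{i-1}$, each followed by such a fall. So $J$ meets at most one copy, and its other items have negative $\Psi$. Any consecutive part of $U_{i-1}$, possibly with fractions of its first and last terms, has sum at most $b^{i-1}$. Including the rounding errors, we get

$$\Psi(J)\le b^{i-1}E+mr\le2b^{i-1}E . \tag{8}$$

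*Nested falls:* Let $F$ be a fall of level at least $i+1$. Let $\Delta$ be the set of items of $Y$ which the run takes strictly between the first and the last item it takes from $F$. By (7), $\Psi(\Delta)\ge-8E$. Since $\Delta$ contains all but two items of $F$, we have $\Psi(\Delta\cap F)\le-b^iE/2+2r$. Using $2r\le E$,

$$\Psi(\Delta\setminus F)\ge(b^i/2-9)E\ge(4k+3)\,b^{i-1}E .$$

The set $\Delta$ is the difference of two unions of at most $k$ intervals of $Y$. Thus $\Delta\setminus F$ consists of at most $2k+1$ intervals, and one of them violates (8). It contains a whole fall of level at least $i$, which the run both starts and finishes while $F$ is partly taken.

Begin with the fall of level $L+1$ and apply this for $i=L,\dots,1$. We obtain $2k+1$ distinct falls with nested processing periods. Just after the first item of the innermost one is taken, all of them are partly taken. Each then contains two neighbouring items of $Y$, of which exactly one is in the prefix. A union of $k$ intervals has at most $2k$ such pairs, a contradiction. So every admissible run has deviation above $E\ge M$.

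*Size:* The instance has $\kappa M$ items, where $\kappa=q^2+m(r+1)^2$. Both $\kappa$ and $r$ are $(2k)^{O(k)}$. Take $M=\lfloor n/\kappa\rfloor$. If $M\ge r$, we get $I_3(n,k)\ge M/r\ge n/(2\kappa r)$. Otherwise $n<\kappa r$, and the same bound follows from (2). □

**Corollary 4** Let $d\ge3$. For every fixed $k$ we have $I_d(n,k)=\Theta(n)$. For fixed $\varepsilon>0$, deviation at most $n^{1-\varepsilon}r$ requires $\Omega(\log n/\log\log n)$ intervals in the worst case. Deviation $O(r\log n)$ is always attained with $O(\log n)$ intervals.

## 7 Conclusion

With one arrangement and a bounded number of pointers, all solutions can be balanced within $O(r)$ on all instances exactly when $d\le2$. One constraint needs only queues, and two constraints need lists that are read from both ends. From three constraints on, any fixed number of pointers allows instances with bounded coefficients whose deviation is of the trivial order $nr$.

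The bounds for queues and deques are tight up to factors depending on $d$. Those for intervals are not. A factor $\log\log n$ remains between Propositions 7 and 8, and we have not shown that $O(\log n)$ intervals give deviation $O(r)$. We also do not know whether the $2^d$ queues of Corollary 2 can be replaced by a number polynomial in $d$.

## References

[1] I. Bárány (2023), "A matrix version of the Steinitz lemma", arXiv:2308.10102.

[2] I. Bárány and B. Doerr (2006), "Balanced partitions of vector sequences", *Linear Algebra and its Applications*, **414**, 464–469.

[3] B. Chazelle and E. Welzl (1989), "Quasi-optimal range searching in spaces of finite VC-dimension", *Discrete & Computational Geometry*, **4**, 467–489.

[4] L. Chen, Y. Mao and G. Zhang (2026), "Subset Sum and Integer Programming Feasibility Test in Near-Optimal Time", arXiv:2610.12953.

[5] F. Eisenbrand and R. Weismantel (2020), "Proximity results and faster algorithms for integer programming using the Steinitz lemma", *ACM Transactions on Algorithms*, **16**, article 5.

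[6] V. S. Grinberg and S. V. Sevastyanov (1980), "Value of the Steinitz constant", *Functional Analysis and its Applications*, **14**, 125–126.

[7] C. R. Hobby and J. R. Rice (1965), "A moment problem in $L_1$ approximation", *Proceedings of the American Mathematical Society*, **16**, 665–670.

[8] C. Jin and X. Mao (2026), "Subset Sum in Almost-Linear Time", arXiv:2610.20742.

[9] B. Morris and A. Sinclair (2004), "Random walks on truncated cubes and sampling 0-1 knapsack solutions", *SIAM Journal on Computing*, **34**, 195–226.

[10] T. Oertel, J. Paat and R. Weismantel (2022), "A Colorful Steinitz Lemma with Applications to Block Integer Programs", arXiv:2201.05874.

[11] OpenAI (2026), "The Euclidean Steinitz–Bergström theorem", preprint, github.com/openai/math.

[12] D. Pisinger (1995), "An $O(nr)$ algorithm for the Subset-sum Problem – and other balanced knapsack algorithms", Technical Report 95/6, DIKU, University of Copenhagen.

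[13] R. Rado (1946), "A theorem on general measure", *Journal of the London Mathematical Society*, **21**, 291–300.

[14] R. Raz and A. Yehudayoff (2008), "Balancing syntactically multilinear arithmetic circuits", *Computational Complexity*, **17**, 515–535.

[15] P. Rosenthal (1987), "The remarkable theorem of Lévy and Steinitz", *American Mathematical Monthly*, **94**, 342–351.

[16] M. Russo and J. Wei (2026), "The Online Steinitz Problem", arXiv:2610.16715.

[17] E. Steinitz (1913), "Bedingt konvergente Reihen und konvexe Systeme", *Journal für die reine und angewandte Mathematik*, **143**, 128–175.
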